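# The Exact Momentum Range of Distributed Heavy-Ball Optimization with Different Constraint Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how much momentum the distributed heavy-ball subgradient algorithm of Zhou, Ma, Zou and Margellos can tolerate. The agents have convex, possibly non-smooth objectives and different compact convex constraint sets with a regular intersection. They communicate through doubly stochastic weights that connect the network over windows of bounded length. The existing guarantee requires the momentum parameter $\beta$ to be exponentially small in the number of agents. Suppose that all self-weights and non-zero link weights are at least $\eta\le1/2$, and that the step-sizes are square-summable but not summable. We prove that a value $\beta\in[0,1)$ gives convergence on every such problem and time-varying network if and only if $(1-\beta)^2\ge(1-\eta)(1+\beta)$. Beyond this threshold the algorithm can cycle, even with symmetric weights and a start from rest. On a fixed symmetric network, every $\beta\in[0,1)$ gives convergence. In both admissible ranges, suitable step-sizes give an error of $\mathcal O(1/\sqrt K)$ after $K$ iterations for running averages and, if $K$ is known in advance, for the last iterate. The constants are polynomial in the network parameters.**

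***Index Terms*— Distributed optimization, heavy-ball momentum, local constraints, time-varying networks, stability threshold.**

## I. Introduction

Projected subgradient methods allow a network of agents to minimize a sum of private convex functions while each agent enforces only its own constraints [1]–[4]. A common modification of such first-order methods is Polyak's heavy-ball term [5], which repeats a fraction $\beta$ of the previous displacement. For a single agent, any constant $\beta\in[0,1)$ is compatible with the optimal averaged rate on non-smooth constrained problems [6]. In a network the momentum also acts on the disagreement between agents, and the admissible values of $\beta$ are less clear.

Distributed heavy-ball methods such as [7] are analyzed for smooth, strongly convex, unconstrained problems. Zhou, Ma, Zou and Margellos [8] treated non-smooth objectives, different constraint sets and time-varying networks together. They proved convergence to a common minimizer, and a rate of $\mathcal O(\ln K/\sqrt K)$ for weighted averages. Their upper bound on $\beta$ decays exponentially with the number of agents. For the network parameters of their six-building example it is below $2\times10^{-17}$. We know of no larger guaranteed range in this setting.

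Better rates are available in other settings. Optimal complexity bounds for time-varying networks without private constraints are given in [9]. Wu, Yin, Dai and Wang [10] obtain a last-iterate rate of $\mathcal O(1/\sqrt K)$, also with stochastic subgradients, for a fixed network and a common constraint set without momentum. Table I lists the closest guarantees.

**TABLE I:** Guarantees for non-smooth convex problems. The threshold $\beta^*$ is defined in (5).

| | Different sets | Network | Momentum | Rate |
|---|---|---|---|---|
| [6] | no | one agent | $[0,1)$ | $K^{-1/2}$, average |
| [3] | yes | time-varying | none | $K^{-1/2}\ln K$, average |
| [10] | no | fixed | none | $K^{-1/2}$, last iterate, known $K$ |
| [8] | yes | time-varying | exponentially small | $K^{-1/2}\ln K$, average |
| This paper | yes | time-varying | $[0,\beta^*(\eta)]$, exact | $K^{-1/2}$, average or (known $K$) last iterate |
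| This paper | yes | fixed symmetric | $[0,1)$ | as above |

We study the algorithm of [8] without modification, under assumptions implied by those of [8]. Our contributions are the following.

1) On time-varying networks we prove convergence for $0\le\beta\le\beta^*(\eta)$, endpoint included. The threshold does not depend on the number of agents, the connectivity period or the constraint sets. For pairwise averaging it equals $(5-\sqrt{17})/4\approx0.219$.
2) For every $\beta\in(\beta^*(\eta),1)$ we construct a symmetric time-varying network and constraint sets on which the algorithm cycles. The range is therefore exact over the class of networks considered.
3) On fixed symmetric networks we prove convergence for all $\beta\in[0,1)$.
4) In both ranges we remove the logarithm from the averaged rate, bound the error of the last iterate, and replace the exponential network constants of [8] by polynomial ones.

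Sections II and III describe the problem and the algorithm. Section IV states and proves the results, Section V gives examples, and Section VI concludes. The central estimate is proved in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $P_S$ is the projection onto a closed convex set $S$. Bold letters stack the agents' vectors, and $\mathbf y=\mathbf 1\otimes y$ for $y\in\mathbb R^n$. The letter $C$ denotes a positive constant that may change from line to line. It is always bounded by a universal polynomial in the parameters $N$, $T$, $1/\eta$, $\kappa$ and $1/(1-\beta)$ introduced below.

## II. Constrained Optimization

### A. Problem Set-Up

Agent $i\in\{1,\dots,N\}$, $N\ge2$, holds a convex function $f_i:\mathbb R^n\to\mathbb R$ and a set $\mathcal X_i\subset\mathbb R^n$. The agents solve

$$
\min_{x\in\mathcal X}\ f(x)=\sum_{i=1}^Nf_i(x),\qquad \mathcal X=\bigcap_{i=1}^N\mathcal X_i. \tag{1}
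$$

Let $f^*$ be the optimal value, let $\mathcal H=\operatorname{conv}(\bigcup_i\mathcal X_i)$, and let $D$ be the diameter of $\mathcal H$.

*Assumption 2.1:*

(i) Each $\mathcal X_i$ is compact and convex, $\mathcal X\ne\emptyset$, and for some $\kappa\ge1$,

$$
\operatorname{dist}(x,\mathcal X)\le\kappa\max_i\operatorname{dist}(x,\mathcal X_i)\qquad\text{for all }x\in\mathcal H. \tag{2}
$$

(ii) Every subgradient of every $f_i$ at a point of $\mathcal H$ has norm at most $L$.

The regularity condition (2), used for example in [4], is weaker than the interior-point condition of [8]. Indeed, suppose that $\mathcal X$ contains a ball with centre $\bar x$ and radius $\rho$, and put $\epsilon=\max_i\operatorname{dist}(x,\mathcal X_i)$. Then $(\rho x+\epsilon\bar x)/(\rho+\epsilon)$ lies in every $\mathcal X_i$, so (2) holds with $\kappa=D/\rho$; see [1].

### B. The Heavy-Ball Method

For one agent, the projected heavy-ball method is

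$$
x(k+1)=P_{\mathcal X}\big[x(k)-\alpha(k)g(k)+\beta(x(k)-x(k-1))\big], \tag{3}
$$

where $g(k)\in\partial f(x(k))$. It is usually analyzed through the extrapolated point $x(k)+\frac{\beta}{1-\beta}(x(k)-x(k-1))$ [11]. Tao, Long, Wu and Tao [6] showed how to use this point in the presence of a projection. Lemma 4.3 below is the multi-agent form of their observation.

## III. Distributed Heavy-Ball Algorithm

### A. Distributed Computation Framework

At iteration $k$, agent $i$ gives weight $A_{ij}(k)\ge0$ to agent $j$. The link $\{i,j\}$, $i\neq j$, is *active* if $A_{ij}(k)+A_{ji}(k)>0$.

*Assumption 3.1:* There are $\eta\in(0,1/2]$ and $T\ge1$ such that:

(i) every $A(k)$ is doubly stochastic;

(ii) all diagonal entries and all non-zero entries of $A(k)$ are at least $\eta$;

(iii) the links active during any $T$ consecutive iterations form a connected graph.

The restriction $\eta\le1/2$ loses nothing, since some row has two non-zero entries. Fix $\delta\in[\eta,1)$ such that

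$$
\|A(k)-\delta I\|\le1-\delta\qquad\text{for all }k. \tag{4}
$$

Any lower bound $\delta$ on the self-weights satisfies (4), because $(A(k)-\delta I)/(1-\delta)$ is then doubly stochastic. In particular, $\delta=\eta$ is always allowed. For symmetric positive semidefinite weights one may take $\delta=1/2$.

### B. The Algorithm

**Algorithm 1** (Zhou, Ma, Zou and Margellos [8]). Choose $x_i(-1),x_i(0)\in\mathcal X_i$ and step-sizes $\alpha(k)\ge0$. With $g_i(k)\in\partial f_i(x_i(k))$ and $s_i(0)=g_i(0)$, each agent computes

$$
\begin{aligned}
x_i(k+1)&=P_{\mathcal X_i}\Big[\sum_jA_{ij}(k)x_j(k)-\alpha(k)s_i(k)+\beta\big(x_i(k)-x_i(k-1)\big)\Big],\\
s_i(k+1)&=\sum_jA_{ij}(k)s_j(k)+g_i(k+1)-g_i(k).
\end{aligned}
$$

We say that the algorithm starts *from rest* if $x_i(-1)=x_i(0)$ for all $i$. Define

$$
\psi=(1-\beta)^2-(1-\delta)(1+\beta),\qquad
\beta^*(\delta)=\frac{3-\delta-\sqrt{(1-\delta)(9-\delta)}}{2}. \tag{5}
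$$

Since $\psi=\beta^2-(3-\delta)\beta+\delta$, a value $\beta\in[0,1)$ satisfies $\psi\ge0$ exactly when $\beta\le\beta^*(\delta)$. In particular, $\beta^*(\delta)\ge\delta/3$.

### C. Relation to Existing Results

The range in [8, Theorem 4.1] is $0<\beta<1/(18\eta_1+9)$. The constant $\eta_1$ is at least $4N^3\lambda^2/(1-q)^2$, where the mixing constants of that paper satisfy $\lambda\ge2\eta^{-(N-1)T}$ and $1-q\le\eta^{(N-1)T}$. That theorem therefore requires

$$
\beta<\frac{\eta^{4(N-1)T}}{288N^3}. \tag{6}
$$

If the projections and subgradients are deleted, Algorithm 1 becomes an inertial Krasnoselskii–Mann iteration with relaxation $1-\delta$. The strict inequality $\psi>0$ is the heavy-ball case of a known condition for such iterations. Cortild and Peypouquet [12] study that condition and test its tightness numerically on plane rotations. Thus the formula for $\psi$ is not new. We show that it remains sufficient with different projections and tracked subgradients, that equality is allowed, and that symmetry of the weights does not permit any relaxation.

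For a fixed symmetric $A$, the usual descent condition for proximal heavy-ball methods [13], applied to the consensus step, requires $\|I-A\|<2(1-\beta)$. We avoid this restriction with a leapfrog energy. Such energies appear in the analysis of the unconstrained heavy-ball method [14] and of time-stepping schemes for impact problems [15].

Our counterexample borrows the idea of cycling on a regular polygon from Goujaud, Taylor and Dieuleveut [16]. Here the rotation is produced by symmetric pairwise exchanges. The last-iterate bounds use the comparison argument of Shamir and Zhang [17] and the linearly decaying steps of [18], [19]. The control of step-size ratios follows [10].

## IV. Convergence Analysis

### A. Statement of Main Results

*Assumption 4.1:* One of the following holds:

(a) $0\le\beta\le\beta^*(\delta)$;

(b) $A(k)=A=A^\top$ for all $k$, and $0\le\beta<1$.

**Theorem 4.1:** Let Assumptions 2.1, 3.1 and 4.1 hold, and let $\sum_k\alpha(k)=\infty$ and $\sum_k\alpha(k)^2<\infty$. Then there is a minimizer $x^*$ of (1) such that $x_i(k)\to x^*$ for every $i$.

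To state rates, we measure the objective error and the disagreement together:

$$
\operatorname{Err}(\mathbf x)=\Big|\sum_if_i(x_i)-f^*\Big|+L\max_{i,j}\|x_i-x_j\|. \tag{7}
$$

When $x_j\in\mathcal X_j$ for all $j$, (2) shows that the disagreement also controls the distance of each $x_i$ from $\mathcal X$.

**Theorem 4.2:** Let Assumptions 2.1, 3.1 and 4.1 hold. Let $\sigma>0$, $K\ge1$ and $\Gamma=D^2/\sigma+\sigma L^2$.

(i) If $\alpha(k)=\sigma/\sqrt{k+1}$ and $\widehat{\mathbf x}(K)=\frac1{K+1}\sum_{k=0}^K\mathbf x(k)$, then

$$
\operatorname{Err}(\widehat{\mathbf x}(K))\le\frac{C\Gamma}{\sqrt K},\qquad
\operatorname{Err}(\mathbf x(K))\le\frac{C\Gamma\ln(K+1)}{\sqrt K}.
$$

(ii) If $\alpha(k)=\sigma(K+1-k)/(K+1)^{3/2}$ for $0\le k\le K$, then

$$
\operatorname{Err}(\mathbf x(K))\le\frac{C\Gamma}{\sqrt K}.
$$

The order $K^{-1/2}$ is the best dimension-independent order for subgradient methods [20]. We do not claim that the dependence of $C$ on the network is optimal.

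**Theorem 4.3:** Let $\delta\in(0,1)$ and $\beta^*(\delta)<\beta<1$. There exist a number of agents $N$, a constant $\epsilon>0$, and

- regular polygons $\mathcal X_i\subset\mathbb R^2$ inscribed in the unit circle,
- an eventually periodic sequence of symmetric matrices $A(k)$, with diagonal entries $\delta$, that satisfies Assumption 3.1 with $\eta=\min\{\delta,1-\delta\}$,
- initial points $x_i(-1)=x_i(0)\in\mathcal X_i$,

with the following property. For all objectives satisfying Assumption 2.1(ii) and all step-sizes with $L\sup_k\alpha(k)\le\epsilon$, every agent eventually visits the vertices of its polygon in cyclic order, one per iteration. From then on, $\sum_ix_i(k)=0$.

The polygons all contain the disc of radius $1/2$ about the origin, so the interior-point condition of [8] holds. For $f_i(x)=L\langle(1,0),x\rangle$ we have $f^*\le-NL/2$, whereas $\sum_if_i(x_i(k))=0$ for large $k$. Hence averaging the iterates does not repair the failure.

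**Corollary 4.1:** Fix $\eta\in(0,1/2]$, $\beta\in[0,1)$ and step-sizes as in Theorem 4.1. Algorithm 1 converges to a common minimizer on all instances satisfying Assumptions 2.1 and 3.1 with this $\eta$ if and only if

$$
(1-\beta)^2\ge(1-\eta)(1+\beta).
$$

*Proof:* Apply Theorems 4.1 and 4.3 with $\delta=\eta$. In the latter, take $L$ small enough. ∎

**Corollary 4.2:** Let Assumptions 2.1 and 3.1 hold, and let $\beta\in[0,1)$ be arbitrary. If $A(k)$ is replaced by $I-\gamma(I-A(k))$ with $\gamma=(1-\beta)^2/(1+\beta)$, then the conclusions of Theorems 4.1 and 4.2 hold for the step-sizes stated there.

*Proof:* The new weights satisfy Assumption 3.1 with $\gamma\eta$ in place of $\eta$. Their diagonal entries are at least $\delta=1-\gamma(1-\eta)$, and this $\delta$ gives $\psi\ge0$. ∎

### B. Mathematical Preliminaries

Assumptions 2.1 and 3.1 are in force throughout this subsection. Write $\mathbf x_k=\mathbf x(k)$ and $\alpha_k=\alpha(k)$, and define $\mathbf s_k$, $\mathbf g_k$ in the same way. Let $\Pi=(I-\frac1N\mathbf 1\mathbf 1^\top)\otimes I_n$ and $W_k=(I-A(k))\otimes I_n$. Set

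$$
\begin{gathered}
b=1-\beta,\qquad d_k=\mathbf x_k-\mathbf x_{k-1},\qquad e_k=\|\Pi\mathbf x_k\|,\qquad r_k^2=e_k^2+\|d_k\|^2,\\
u_k=W_k\mathbf x_k,\qquad q_k=\langle u_k,\mathbf x_k\rangle,\qquad p_k=\alpha_k\mathbf s_k.
\end{gathered}
$$

Double stochasticity gives $W_k=\Pi W_k\Pi$ and the first relation below. The second follows by expanding $\|(1-\delta)\mathbf x_k-u_k\|^2\le(1-\delta)^2\|\mathbf x_k\|^2$, which holds by (4). The third uses $\|W_k\|\le2$:

$$
q_k=\tfrac12\sum_{i,j}A_{ij}(k)\|x_i(k)-x_j(k)\|^2,\qquad
\|u_k\|^2\le2(1-\delta)q_k,\qquad \|u_k\|\le2e_k. \tag{8}
$$

Let $v_k=\frac1N\sum_ix_i(k)$, $\bar v_k=P_{\mathcal X}[v_k]$ and $F_k=f(\bar v_k)$. Since $\operatorname{dist}(v_k,\mathcal X_i)\le e_k$, (2) gives

$$
\|\mathbf x_k-\mathbf 1\otimes\bar v_k\|^2=e_k^2+N\|v_k-\bar v_k\|^2\le(1+N\kappa^2)e_k^2. \tag{9}
$$

The first two lemmas adapt the quadratic analysis of averaging in [21].

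*Lemma 4.1:* For any sequence $(\mathbf x_k)$ in $\mathbb R^{Nn}$ and any $0\le m\le K$,

$$
\sum_{k=m}^Ke_k^2\le Ce_m^2+C\sum_{k=m}^{K-1}\big(q_k+\|d_{k+1}\|^2\big). \tag{10}
$$

*Proof:* Let $k\ge m+T$. If $\{i,j\}$ is active at an iteration $l\in[k-T,k-1]$, then by (8)

$$
\|x_i(k)-x_j(k)\|\le\sqrt{2q_l/\eta}+2\sum_{t=k-T}^{k-1}\|d_{t+1}\|.
$$

Any two agents are joined by a path of fewer than $N$ such links. Hence

$$
e_k^2\le C\sum_{l=k-T}^{k-1}\big(q_l+\|d_{l+1}\|^2\big).
$$

For $m\le k<m+T$, use instead $e_k\le e_m+\sum_{l=m}^{k-1}\|d_{l+1}\|$. Each index $l$ occurs in at most $T$ of these bounds, so summing their squared forms proves (10). ∎

*Lemma 4.2:* For every $\beta$ and all $k$, $\sum_is_i(k)=\sum_ig_i(k)$ and $\|\mathbf s_k\|\le CL$. This $C$ depends only on $N$, $T$ and $\eta$.

*Proof:* The identity follows by induction from double stochasticity.

For the bound, first consider a sequence obeying $\mathbf x_{k+1}=(I-W_k)\mathbf x_k$ for $k\ge m$. By (8),

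$$
e_{k+1}^2=e_k^2-2q_k+\|u_k\|^2\le e_k^2-2\delta q_k,\qquad\|d_{k+1}\|^2\le2q_k.
$$

Lemma 4.1 gives $\sum_{k\ge m}e_k^2\le C_1e_m^2$ for an integer $C_1\le C$. Since $e_k$ is non-increasing, $e_{m+4C_1}\le e_m/2$. Therefore the products $\Psi_{k,m}=(I-W_{k-1})\cdots(I-W_m)$, with $\Psi_{k,k}=I$, satisfy

$$
\|\Pi\Psi_{k,m}\|\le2^{-\lfloor(k-m)/(4C_1)\rfloor}.
$$

With $\mathbf g_{-1}=0$ we have $\mathbf s_k=\sum_{m=0}^k\Psi_{k,m}(\mathbf g_m-\mathbf g_{m-1})$. Thus $\|\Pi\mathbf s_k\|\le16C_1\sqrt NL$. Finally, $(I-\Pi)\mathbf s_k=(I-\Pi)\mathbf g_k$ has norm at most $\sqrt NL$. ∎

Let $\nu_k=\beta d_k-u_k-p_k-d_{k+1}$. This is the vector removed by the projections at iteration $k$, so

$$
\langle\nu_k,\mathbf x_{k+1}-\mathbf z\rangle\ge0\qquad\text{for all }\mathbf z\in\textstyle\prod_i\mathcal X_i. \tag{11}
$$

For $y\in\mathcal X$, define $w_k(y)=b(\mathbf x_k-\mathbf y)+\beta d_k$.

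*Lemma 4.3:* For all $y\in\mathcal X$ and $k\ge0$,

$$
\|w_{k+1}(y)\|^2+\|\nu_k\|^2\le\|w_k(y)-u_k-p_k\|^2, \tag{12a}
$$

$$
\|d_{k+1}\|^2+\|\nu_k\|^2\le\|\beta d_k-u_k-p_k\|^2. \tag{12b}
$$

*Proof:* Taking $\mathbf z=\mathbf x_k$ and $\mathbf z=\mathbf y$ in (11) shows that $\langle\nu_k,d_{k+1}\rangle\ge0$ and $\langle\nu_k,w_{k+1}(y)\rangle\ge0$. Now take squared norms in

$$
w_{k+1}(y)+\nu_k=w_k(y)-u_k-p_k,\qquad d_{k+1}+\nu_k=\beta d_k-u_k-p_k.\qquad∎
$$

The next lemma is the central estimate. It bounds the disagreement and the velocity in terms of the subgradient input.

*Lemma 4.4:* Under Assumption 4.1, for all $0\le m\le K$,

$$
\sum_{k=m}^Kr_k^2\le C\Big(r_m^2+\sum_{k=m}^{K-1}\|p_k\|^2\Big). \tag{13}
$$

*Proof:* See the Appendix. ∎

A Datko-type argument [22] turns (13) into a pointwise bound.

*Lemma 4.5:* Under Assumption 4.1, there is $\theta\in(0,1)$ with $1/(1-\theta)\le C$ such that, for all $K\ge0$,

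$$
r_K^2\le C\theta^Kr_0^2+C\sum_{j=0}^{K-1}\theta^{K-1-j}\|p_j\|^2. \tag{14}
$$

*Proof:* Let $C_0\ge2$ be a valid constant in (13), and put $\theta=1-1/C_0$. Write $R_m=\sum_{k=m}^Kr_k^2$ and $Q_m=\sum_{j=m}^{K-1}\|p_j\|^2$. For $m<K$ we have $r_m^2=R_m-R_{m+1}$, so (13) gives $R_{m+1}\le\theta R_m+Q_m$. Hence

$$
r_K^2=R_K\le\theta^KR_0+\sum_{m=0}^{K-1}\theta^{K-1-m}Q_m.
$$

Now use $R_0\le C_0(r_0^2+Q_0)$ and $\sum_{m\le j}\theta^{K-1-m}\le C_0\theta^{K-1-j}$. ∎

*Lemma 4.6:* Let $\gamma_k=r_k^2+L^2\alpha_k^2$. For all $y\in\mathcal X$ and $k\ge0$,

$$
\|w_{k+1}(y)\|^2\le\|w_k(y)\|^2-2b\alpha_k\big(F_k-f(y)\big)+C\gamma_k. \tag{15}
$$

*Proof:* Put $h_k=u_k+p_k$. By (8) and Lemma 4.2, $\|h_k\|^2\le C\gamma_k$. Expanding (12a) therefore gives

$$
\|w_{k+1}(y)\|^2\le\|w_k(y)\|^2-2b\langle h_k,\mathbf x_k-\mathbf y\rangle+C\gamma_k.
$$

Here $\langle u_k,\mathbf x_k-\mathbf y\rangle=q_k\ge0$. Moreover, $\mathbf s_k-\mathbf g_k=\Pi(\mathbf s_k-\mathbf g_k)$ by Lemma 4.2, so

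$$
\begin{aligned}
\langle\mathbf s_k,\mathbf x_k-\mathbf y\rangle
&=\langle\mathbf g_k,\mathbf x_k-\mathbf y\rangle+\langle\mathbf s_k-\mathbf g_k,\Pi\mathbf x_k\rangle\\
&\ge\sum_if_i(x_i(k))-f(y)-CLe_k\\
&\ge F_k-f(y)-CLe_k.
\end{aligned}
$$

The last step uses (9) and the $L$-Lipschitz continuity of each $f_i$ on $\mathcal H$. Since $2L\alpha_ke_k\le\gamma_k$, (15) follows. ∎

### C. Proof of Main Results

*1) Proof of Theorem 4.1:* Lemmas 4.2 and 4.4 give $\sum_k\gamma_k<\infty$, and in particular $r_k\to0$. Apply (15) with any minimizer $y$. Since $F_k\ge f^*$, the sequence $\|w_k(y)\|^2$ converges and $\sum_k\alpha_k(F_k-f^*)<\infty$.

It follows that $\liminf_kF_k=f^*$. By compactness, a subsequence of $(\bar v_k)$ converges to a minimizer $x^*$. Along this subsequence $w_k(x^*)\to0$, by (9). Since $\|w_k(x^*)\|$ converges, the whole sequence $w_k(x^*)$ tends to zero. Therefore

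$$
\mathbf x_k-\mathbf 1\otimes x^*=\big(w_k(x^*)-\beta d_k\big)/b\to0.\qquad∎
$$

*Remark:* Theorem 4.1 also holds for infeasible initial points, as allowed in [8]. Enlarge $L$ so that it bounds $\|g_i(0)\|$. Then Lemma 4.2 is unchanged, and Lemmas 4.3, 4.4 and 4.6 apply from index $2$ onward.

*2) Proof of Theorem 4.2:* For $\mathbf x\in\mathcal H^N$ and $y\in\mathcal X$, Lipschitz continuity gives

$$
\operatorname{Err}(\mathbf x)\le f(y)-f^*+CL\|\mathbf x-\mathbf y\|. \tag{16}
$$

Both schedules satisfy $\alpha_j\le(1+k-j)\alpha_k$ for $0\le j\le k\le K$. Also $r_0^2\le CD^2$ and $\sum_{l\ge0}(l+1)^2\theta^{l/2}\le C$. Lemmas 4.2 and 4.5 therefore yield

$$
r_k^2\le\gamma_k\le CD^2\theta^k+CL^2\alpha_k^2,\qquad0\le k\le K. \tag{17}
$$

Since $2LD\le\Gamma$, this implies $Lr_K\le C\Gamma/\sqrt K$. Let $x^*$ be a minimizer, and note that $\|w_k(x^*)\|^2\le ND^2$ for all $k$.

*Running averages.* Take the schedule in (i). Divide (15), with $y=x^*$, by $\alpha_k$ and sum. Since $\alpha_k$ decreases,

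$$
2b\sum_{k=0}^K(F_k-f^*)\le\frac{ND^2}{\alpha_K}+C\sum_{k=0}^K\frac{\gamma_k}{\alpha_k}\le C\Gamma\sqrt K.
$$

By (17), we also have $L\sum_{k=0}^Kr_k\le C\Gamma\sqrt K$. Apply (16) with $y=\frac1{K+1}\sum_{k=0}^K\bar v_k$. Convexity and (9) give the first bound in (i).

*Last iterate.* By (9), (16) and the bound on $Lr_K$, it suffices to estimate $F_K-f^*$. Define

$$
S_m=\sum_{k=m}^K\alpha_k,\qquad\bar F_m=\frac1{S_m}\sum_{k=m}^K\alpha_kF_k,\qquad G_m=\sum_{k=m}^K\gamma_k.
$$

Sum (15) over $m\le k\le K$ with $y=\bar v_m$. Since $\|w_m(\bar v_m)\|^2\le Cr_m^2$ by (9), we obtain $S_m(\bar F_m-F_m)\le CG_m$. Hence, for $m<K$,

$$
\bar F_{m+1}-\bar F_m=\frac{\alpha_m}{S_{m+1}}(\bar F_m-F_m)\le C\Big(\frac1{S_{m+1}}-\frac1{S_m}\Big)G_m.
$$

Summing (15) with $y=x^*$ gives $\bar F_0-f^*\le C(D^2+G_0)/S_0$. Add these inequalities, use $\bar F_K=F_K$, and exchange the order of summation. With $S_k'=S_{\min\{k+1,K\}}$, (17) then gives

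$$
F_K-f^*\le\frac{CD^2}{S_0}+C\sum_{k=0}^K\frac{\gamma_k}{S_k'}
\le CD^2\sum_{k=0}^K\frac{\theta^k}{S_k'}+CL^2\sum_{k=0}^K\frac{\alpha_k^2}{S_k'}. \tag{18}
$$

The schedules in (i) and (ii) satisfy, respectively,

$$
S_k'\ge\frac{\sigma(K+1-k)}{2\sqrt{K+1}},\qquad S_k'\ge\frac{\sigma(K+1-k)^2}{4(K+1)^{3/2}}.
$$

Since $(k+1)(K+1-k)\ge K+1$, both satisfy $S_k'\ge\sigma\sqrt{K+1}/(4(k+1)^2)$. The first term on the far right of (18) is thus at most $CD^2/(\sigma\sqrt K)$.

For the schedule in (i), the last sum in (18) is at most

$$
2\sigma\sqrt{K+1}\sum_{k=0}^K\frac1{(k+1)(K+1-k)}\le\frac{4\sigma(1+\ln(K+1))}{\sqrt{K+1}}.
$$

For the schedule in (ii), each of its $K+1$ terms is at most $4\sigma/(K+1)^{3/2}$. This proves the remaining bounds. ∎

*3) Proof of Theorem 4.3:* Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm j$. We use two groups of agents that rotate in opposite directions. Each agent is matched with a member of the other group that lies ahead of it in its direction of motion.

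*Step 1: The polygon.* For $\xi=e^{\mathrm j\omega}$, direct expansion gives

$$
|\xi+\beta/\xi-\beta-\delta|^2-(1-\delta)^2
=2(1-\cos\omega)\big[\psi+2\beta(1-\cos\omega)\big]. \tag{19}
$$

Since $\psi<0$, we can fix an integer $\ell\ge3$ such that (19) is negative for $\omega=2\pi/\ell$. By the intermediate value theorem, there are $\rho_1,\rho_2>1$ and complex numbers $c_1,c_2$ of modulus one with

$$
\rho_1\xi+\frac{\beta}{\rho_1\xi}=\delta+\beta+(1-\delta)c_1,\qquad
\rho_2\xi+\frac\beta\xi=\delta+\beta+(1-\delta)c_2. \tag{20}
$$

Let $\mathcal Q=\operatorname{conv}\{1,\xi,\dots,\xi^{\ell-1}\}$. We have $P_{\mathcal Q}[\zeta]=1$ exactly when $\langle\zeta-1,\xi^t-1\rangle\le0$ for $1\le t<\ell$. These inequalities are strict at every real $\zeta>1$. By rotational symmetry, $P_{\mathcal Q}[\rho_1\xi]=\xi$, and there is $\tau>0$ such that for every integer $t$,

$$
|\zeta-\rho_2\xi^t|\le\tau\quad\Longrightarrow\quad P_{\mathcal Q}[\zeta]=\xi^t. \tag{21}
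$$

*Step 2: Approaching the cycle from rest.* Put $z=\rho_1\xi$ and consider

$$
\zeta_{k+1}=P_{\mathcal Q}\big[(z+\beta/z)\zeta_k-\beta\zeta_{k-1}\big]. \tag{22}
$$

For a positive multiple $k_0$ of $\ell$, define

$$
\lambda_k=z^{-k_0}\big(z^k+\chi(\beta/z)^k\big),\qquad\chi=\frac{1-1/z}{z/\beta-1}.
$$

This sequence solves (22) without the projection. It satisfies $\lambda_{-1}=\lambda_0$ and $|\lambda_k-z^{k-k_0}|\le|\chi|\rho_1^{-k_0}$ for $k\ge0$.

For $k<k_0$, the point $z^{k-k_0}$ lies in $\rho_1^{-1}\mathcal Q$, which is a compact subset of the interior of $\mathcal Q$. So for large $k_0$, the solution of (22) with $\zeta_{-1}=\zeta_0=\lambda_0$ satisfies $\zeta_k=\lambda_k\in\mathcal Q$ for all $k<k_0$. As $k_0\to\infty$,

$$
\zeta_{k_0-1}\to1/z,\qquad\zeta_{k_0}\to1,\qquad\zeta_{k_0+1}\to P_{\mathcal Q}[z]=\xi.
$$

Fix $k_0$ so large that

$$
|\zeta_k-\xi^k|<\tau/6\qquad\text{for }k=k_0,\ k_0+1. \tag{23}
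$$

*Step 3: The network.* Let $M$ be a positive multiple of $\ell$, and put $\vartheta=e^{2\pi\mathrm j/M}$. There are $N=2M$ agents, labelled $(i,+)$ and $(i,-)$ with $i\in\mathbb Z/M\mathbb Z$. Both have the constraint set $\vartheta^i\mathcal Q$. They start from rest at $\vartheta^i\zeta_0$ and $\vartheta^i\bar\zeta_0$, respectively.

At iteration $k$, agent $(i,+)$ is matched with $(i+n_k,-)$. Each agent gives weight $\delta$ to itself and $1-\delta$ to its partner, so $A(k)$ is symmetric and doubly stochastic.

For $0\le k\le k_0$, choose $t_k$ of modulus one with $t_k\bar\zeta_k=c_1\zeta_k$. Then choose $n_k$ with $|\vartheta^{n_k}-t_k|\le\pi/M$. For $k>k_0$, choose $n_*$ with $|\vartheta^{n_*}-c_2|\le\pi/M$, and set

$$
n_k=n_*+2kM/\ell+\big(\lfloor k/\ell\rfloor\bmod2\big).
$$

Then

$$
|\vartheta^{n_k}-c_2\xi^{2k}|\le3\pi/M\qquad(k>k_0). \tag{24}
$$

For $k>k_0$, the shifts have period $2\ell$ modulo $M$ and take the values $n_*$ and $n_*+1$. The two corresponding matchings form a cycle through all agents. Assumption 3.1 therefore holds with $T=k_0+2\ell+1$.

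Suppose for the moment that all $p_k$ vanish. The set $\mathcal Q$ is invariant under conjugation. By induction, agents $(i,+)$ and $(i,-)$ are then at $\vartheta^i\zeta_k'$ and $\vartheta^i\overline{\zeta_k'}$, where $\zeta'_{-1}=\zeta'_0=\zeta_0$ and

$$
\zeta_{k+1}'=P_{\mathcal Q}\big[(\delta+\beta)\zeta_k'+(1-\delta)\vartheta^{n_k}\overline{\zeta_k'}-\beta\zeta_{k-1}'\big].
$$

For $k\le k_0$, the sequence $\zeta_k$ satisfies this recursion with $t_k$ in place of $\vartheta^{n_k}$, by (20) and (22). Hence $\zeta_k'\to\zeta_k$ for each $k\le k_0+1$ as $M\to\infty$. Fix $M\ge12\pi/\tau$ so large that (23) also holds for $\zeta_k'$.

Now restore the objectives. By Lemma 4.2, $\|p_k\|\le C\epsilon$, where $C$ depends only on the network just constructed. The first $k_0+1$ iterates depend continuously on $p_0,\dots,p_{k_0}$. We can therefore choose $\epsilon>0$ such that $\|p_k\|\le\tau/4$ for all $k$, and such that at times $k_0$ and $k_0+1$ every agent is within $\tau/6$ of its reference position

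$$
x^\circ_{(i,\pm)}(k)=\vartheta^i\xi^{\pm k}.
$$

*Step 4: The cycle persists.* Let $k>k_0$, and suppose that all agents are within $\tau/6$ of their reference positions at times $k-1$ and $k$. The reference position of the partner of $(i,+)$ is $\vartheta^{i+n_k}\xi^{-k}$. By (24), it is within $\tau/4$ of $\vartheta^ic_2\xi^k$. By (20),

$$
\vartheta^i\big[(\delta+\beta)\xi^k+(1-\delta)c_2\xi^k-\beta\xi^{k-1}\big]=\vartheta^i\rho_2\xi^{k+1}.
$$

The point that agent $(i,+)$ projects differs from this one by at most

$$
(1+2\beta)\tau/6+\tau/4+\tau/4\le\tau.
$$

Thus (21) gives $x_{(i,+)}(k+1)=\vartheta^i\xi^{k+1}$. The conjugate calculation gives $x_{(i,-)}(k+1)=\vartheta^i\xi^{-(k+1)}$. By induction, all agents are exactly at their reference positions for $k\ge k_0+2$. These positions sum to zero. ∎

## V. Case Studies

The following examples are exact calculations.

### A. Pairwise Averaging on a Time-Varying Network

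Suppose that at each iteration some disjoint pairs of agents average their values, so that $\eta=\delta=1/2$. The building network of [8] has these weights, with $N=6$ and $T=2$. The right-hand side of (6) is then about $1.5\times10^{-17}$. Theorem 4.1 allows every $\beta\le(5-\sqrt{17})/4\approx0.219$, for any $N$ and $T$.

Theorem 4.3 may need many agents when $\beta$ is close to the threshold. For $\beta=1/2$, three agents suffice if the start need not be from rest. Take $f_i=0$, $\mathcal X_i=[-2,2]$, $\mathbf x(-1)=(2,-1,-1)$ and $\mathbf x(0)=(1,1,-2)$. Average the pairs $\{1,3\}$, $\{2,3\}$, $\{1,2\}$ in turn. The next six iterates are

$$
(-1,2,-1),\ (-2,1,1),\ (-1,-1,2),\ (1,-2,1),\ (2,-1,-1),\ (1,1,-2),
$$

and the pattern repeats forever. By Corollary 4.2, damping the exchanges by $\gamma=1/6$ restores convergence.

### B. A Fixed Network

Replace the three matrices above by their mean, used at every iteration. Theorem 4.1 then gives convergence for all $\beta\in[0,1)$, so the cycle is caused by the switching.

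The value $\beta=1$ cannot be added to Assumption 4.1(b). Take two agents with all weights $1/2$, $f_i=0$ and $\mathcal X_i=[-1,1]$, starting from rest at $1$ and $-1$. The first agent obeys $x_1(k+1)=x_1(k)-x_1(k-1)$ and repeats the values $1,1,0,-1,-1,0$.

## VI. Conclusion

Under Assumptions 2.1 and 3.1, with square-summable but non-summable steps, the values $\beta\in[0,1)$ for which the algorithm of [8] always converges form exactly the interval $[0,\beta^*(\eta)]$. On fixed symmetric networks the whole interval $[0,1)$ is admissible. In both ranges, suitable step-sizes give the rate $\mathcal O(1/\sqrt K)$.

The time-varying threshold is a worst case over networks of all sizes, and a particular network may tolerate more momentum. Our bounds identify when momentum is safe; they do not show that it improves the worst-case constant. The exact threshold for a prescribed number of agents, and the optimal network dependence in Theorem 4.2, are not determined here.

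## Appendix

### Proof of Lemma 4.4

The case $m=K$ is trivial, so let $m<K$. Sums without limits run over $m\le k\le K-1$. Put

$$
R=\sum_{k=m}^Kr_k^2,\qquad B=r_m^2+\sum\|p_k\|^2,\qquad J=B+\sqrt{BR},
$$

and let $\varepsilon_k=\|p_k\|(r_k+\|p_k\|)$. By the Cauchy–Schwarz inequality, $\sum\varepsilon_k\le J$. It suffices to prove

$$
R\le C\big(J+\sqrt{RJ}\big). \tag{25}
$$

Indeed, Young's inequality then gives $R\le CJ=C(B+\sqrt{BR})$, and a second application gives $R\le CB$, which is (13).

Let $\Phi_k=\min_{y\in\mathcal X}\|w_k(y)\|^2$, attained at $y_k$. Comparing with $y=\bar v_k$ and using (9) shows that $0\le\Phi_k\le Cr_k^2$. Apply (12a) with $y=y_k$ and expand. The terms containing $p_k$ are at most $C\varepsilon_k$, and $\langle u_k,w_k(y_k)\rangle=bq_k+\beta\langle u_k,d_k\rangle$. Therefore

$$
\Phi_{k+1}\le\Phi_k-2bq_k-2\beta\langle u_k,d_k\rangle+\|u_k\|^2-\|\nu_k\|^2+C\varepsilon_k. \tag{26}
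$$

In the same way, (12b) gives

$$
\|d_{k+1}\|^2\le\beta^2\|d_k\|^2-2\beta\langle u_k,d_k\rangle+\|u_k\|^2-\|\nu_k\|^2+C\varepsilon_k. \tag{27}
$$

It also shows that $\|d_{k+1}\|$ and $\|\nu_k\|$ are at most $C(r_k+\|p_k\|)$.

**Case (a): $\beta\le\beta^*(\delta)$.** Define

$$
V_k=\Phi_k+\beta\|d_k\|^2,\qquad a_k=u_k+bd_k,\qquad\Delta_k=2bq_k-\frac{1+\beta}{b}\|u_k\|^2.
$$

Add $\beta$ times (27) to (26) and complete the square:

$$
V_{k+1}\le V_k-\Delta_k-\frac{\beta(1+\beta)}{b}\|a_k\|^2-(1+\beta)\|\nu_k\|^2+C\varepsilon_k.
$$

By (8), $\Delta_k\ge2\psi q_k/b\ge0$. Summing over $k$ gives

$$
\beta\|d_K\|^2+\sum\big(\Delta_k+\beta\|a_k\|^2+\|\nu_k\|^2\big)\le CJ. \tag{28}
$$

Suppose first that $\beta\le\delta/6$. Then $\psi\ge\delta-3\beta\ge\eta/2$, so $\sum q_k\le CJ$. By (12b) and (8),

$$
\|d_{k+1}\|^2\le3\beta^2\|d_k\|^2+6q_k+3\|p_k\|^2.
$$

Since $3\beta^2\le1/12$, summation gives $\sum\|d_{k+1}\|^2\le CJ$. Lemma 4.1 now yields (25).

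Suppose next that $\beta>\delta/6$. Here $\psi$ may vanish, so (28) does not bound $q_k$ directly. However, $1/\beta\le6/\eta$, and

$$
d_{k+1}-d_k=-a_k-p_k-\nu_k.
$$

Thus (28) gives

$$
\|d_K\|^2+\sum\|a_k\|^2+\sum\|d_{k+1}-d_k\|^2\le CJ. \tag{29}
$$

Summation by parts and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\sum\|\Pi d_{k+1}\|^2
&=\langle\Pi\mathbf x_K,d_K\rangle-\langle\Pi\mathbf x_m,d_m\rangle-\sum\langle\Pi\mathbf x_k,d_{k+1}-d_k\rangle\\
&\le B+C\sqrt{RJ}.
\end{aligned}
$$

Since $(I-\Pi)u_k=0$, we also have $(I-\Pi)d_k=(I-\Pi)a_k/b$. Together with (29), these facts imply

$$
\sum_{k=m}^K\|d_k\|^2\le C\big(J+\sqrt{RJ}\big).
$$

Finally,

$$
2bq_k=\Delta_k+\frac{1+\beta}{b}\|a_k-bd_k\|^2,
$$

so $\sum q_k\le C(J+\sqrt{RJ})$ as well. Lemma 4.1 again yields (25).

**Case (b): fixed symmetric weights.** Now $W_k=W$, and $0\preceq W\preceq2(1-\delta)I$ by (4). Define

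$$
t_k=d_{k+1}+d_k=\mathbf x_{k+1}-\mathbf x_{k-1},\qquad
E_k=\frac{1+\beta}{2}\|d_k\|^2+\langle W\mathbf x_{k-1},\mathbf x_k\rangle.
$$

By polarization, $\langle W\mathbf x_{k-1},\mathbf x_k\rangle\ge-\frac14\langle Wd_k,d_k\rangle\ge-\frac12\|d_k\|^2$. Hence $0\le E_k\le Cr_k^2$.

Taking $\mathbf z=\mathbf x_{k-1}$ in (11) gives

$$
\langle d_{k+1}-\beta d_k+W\mathbf x_k+p_k,\ t_k\rangle\le0.
$$

Substitute $d_{k+1}-\beta d_k=\frac{1+\beta}2(d_{k+1}-d_k)+\frac b2t_k$ and use the symmetry of $W$. This yields

$$
E_{k+1}\le E_k-\frac b2\|t_k\|^2+C\varepsilon_k. \tag{30}
$$

Next, the definition of $\nu_k$ gives $\|\nu_k\|^2\ge\|d_{k+1}-\beta d_k+u_k\|^2-C\varepsilon_k$. Inserting this in (26), we obtain

$$
\Phi_{k+1}\le\Phi_k-2bq_k-2\langle u_k,d_{k+1}\rangle-\|d_{k+1}-\beta d_k\|^2+C\varepsilon_k. \tag{31}
$$

We use the two identities

$$
\begin{aligned}
q_{k+1}&=q_k+2\langle u_k,d_{k+1}\rangle+\langle Wd_{k+1},d_{k+1}\rangle,\\
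\|d_{k+1}-\beta d_k\|^2&=(1+\beta)\|d_{k+1}\|^2+\beta(1+\beta)\|d_k\|^2-\beta\|t_k\|^2.
\end{aligned}
$$

Let $H_k=\Phi_k+q_k+\frac{2\beta}{b}E_k$. Adding $2\beta/b$ times (30) to (31) cancels the term $\beta\|t_k\|^2$ and gives

$$
H_{k+1}\le H_k-2bq_k+\langle Wd_{k+1},d_{k+1}\rangle-(1+\beta)\|d_{k+1}\|^2+C\varepsilon_k. \tag{32}
$$

The quantity $\langle Wd_{k+1},d_{k+1}\rangle$ is at most $2(q_k+q_{k+1})$, and also at most $2(1-\delta)\|d_{k+1}\|^2$. Combining these bounds with weights $b/2$ and $(1+\beta)/2$ gives

$$
\langle Wd_{k+1},d_{k+1}\rangle\le b(q_k+q_{k+1})+(1+\beta)(1-\delta)\|d_{k+1}\|^2.
$$

Therefore (32) implies

$$
H_{k+1}-bq_{k+1}\le H_k-bq_k-\delta\|d_{k+1}\|^2+C\varepsilon_k.
$$

Since $0\le H_k-bq_k\le H_k\le Cr_k^2$, summation yields $\sum\|d_{k+1}\|^2\le CJ$. Summing (32) itself now gives

$$
2b\sum q_k\le H_m+\sum\|d_{k+1}\|^2+CJ\le CJ.
$$

Lemma 4.1 yields (25), which completes the proof. ∎
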